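# A note on the cost of approximate KKT points for problems with empty limiting subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of the smooth data are needed to find an $\varepsilon$-approximate KKT point of a constrained composite problem whose nonsmooth term $\Phi$ is known. The smooth data have Lipschitz derivatives of order $q$, the dimension is unrestricted, and arithmetic is not counted. We prove that if all $2\varepsilon$-KKT points of a problem require multipliers of norm at least $\Lambda$, then every randomized algorithm needs order $\Lambda^{1/q}\varepsilon^{-(q+1)/q}$ evaluations on some smooth perturbation of it in additional variables. For minimizing $F(y)+\Phi(x)$ subject to $x=H(y)$, this gives a lower bound for each fixed $\Phi$ in terms of its smallest limiting subgradients. The bound is attained, up to constant factors in the count and in the tolerance, for every separable lower semicontinuous $\Phi$ whose terms have locally bounded variation. A single point at which a continuous $\Phi$ has an empty limiting subdifferential rules out the smooth rate $\varepsilon^{-(q+1)/q}$, although approximate Fritz–John points remain available at that rate. For $\Phi(x)=x^{1/3}$ and $q=1$, the optimal order is $\varepsilon^{-8/3}$.

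## 1 Introduction

Consider the problem

$$\min_x\ f(x)+\Phi(x)\qquad\text{s.t.}\quad h(x)=0,\ \ g(x)\le 0, \tag{P}$$

in which $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable and $\Phi$ is proper and lower semicontinuous (l.s.c.).

Andreani, Chagas, da Rosa and Secchin [1] analyze local minimizers $x^*$ with $\partial\Phi(x^*)=\emptyset$, where no KKT multipliers exist. Two necessary conditions survive. One is the horizon-based Fritz–John condition of [9], which ignores $f$. The other is an approximate KKT (AKKT) condition, which keeps $f$ and is established in [1] for $\Phi$ differentiable on a punctured neighborhood of $x^*$. These results are qualitative. We ask how far they can be made quantitative: what does it cost to reach tolerance $\varepsilon$ in the AKKT condition, by the augmented Lagrangian method considered in [1] or by any other method?

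For smooth unconstrained problems with Lipschitz derivatives of order $q$, the optimal number of evaluations has order $\varepsilon^{-(q+1)/q}$ [4, 5]. We call this the *smooth rate*. Upper bounds for nonlinear constraints appear in [3, 6]. For compositions with a convex Lipschitz outer function, the bound in [8] is proportional to its Lipschitz constant.

Less is known for non-Lipschitz terms. Chen, Toint and Wang [7] show that terms $|x_i|^\alpha$, $0<\alpha<1$, need not worsen the smooth rate over a known convex set, for their criticality measure. Methods with simple subproblems achieve $O(\varepsilon^{\alpha-4})$ iterations for related terms over polyhedra [11] and $\tilde O(\varepsilon^{-4})$ for continuous outer functions on compact domains [13]. The lower bounds in [10, 14] concern convex nonsmooth terms and do not exceed order $\varepsilon^{-2}$. We know of no earlier lower bound showing that a fixed, known $\Phi$ can worsen the smooth rate under regular constraints.

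Our contributions are the following:

- we prove that large approximate multipliers force many evaluations on smooth perturbations of (P), whatever the structure of (P) (Theorem 1);
- for constraints $x=H(y)$, which satisfy the linear independence constraint qualification (LICQ), we bound the complexity of each locally bounded l.s.c. $\Phi$ from both sides. The bounds match, up to a constant factor in $\varepsilon$, when $\Phi$ is separable with terms of locally bounded variation (Theorem 3);
- we deduce that an empty limiting subdifferential of a continuous $\Phi$ always excludes the smooth rate (Corollary 1). Every exponent strictly between $(q+1)/q$ and $(q+2)/q$ is optimal for some such $\Phi$ (Example 2).

The hard instances depend on $\varepsilon$ and have large dimension. The upper bounds solve nonconvex subproblems globally, so they concern information and not running time. For nonseparable $\Phi$, our two bounds may differ.

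Section 2 collects the tools and the computational model. Section 3 contains the bounds and a comparison with the Fritz–John condition. Section 4 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|D^jF\|$ is the supremum over all points of the operator norm of the $j$th derivative. The columns of $\nabla h$ are the gradients of the components of $h$. We set $V(x):=\|(h(x),g(x)_+)\|_\infty$ and $\operatorname{dist}(0,\emptyset):=\infty$. An integer $q\ge1$ is fixed throughout. The constant $C$ may change from line to line, and $a\asymp b$ means that $a/b$ stays between positive constants as $\varepsilon\downarrow0$.

## 2 Mathematical background

### 2.1 Tools from variational analysis

We write $\widehat\partial$, $\partial$ and $\partial^\infty$ for the regular, limiting and horizon subdifferentials [12, Definition 8.3].

**Proposition 1** ([12, Chapters 8 and 10]; for (v), see [9]). *Let $\Phi$ be proper and l.s.c.*

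*(i) If $x$ minimizes $\Phi+\Theta$ and $\Theta$ is locally Lipschitz, then $0\in\partial\Phi(x)+\partial\Theta(x)$.*

*(ii) The limiting subdifferential of a maximum of finitely many $C^1$ functions is the convex hull of the active gradients.*

*(iii) If $\Phi(x)=\sum_i\phi_i(x_i)$ with each $\phi_i$ l.s.c., then $\partial\Phi(x)=\prod_i\partial\phi_i(x_i)$.*

*(iv) If $\Phi$ is finite, then $\widehat\partial\Phi$ is nonempty on a dense set. If $\Phi$ is continuous, then $\partial\Phi$ has closed graph.*

*(v) Let $x$ minimize $f+\Phi$ subject to $\Theta\le0$, with $f$ of class $C^1$, $\Theta$ locally Lipschitz and $\Phi(x)$ finite. Then either $0\in\nabla f(x)+\partial\Phi(x)+\nu\,\partial\Theta(x)$ for some $\nu\ge0$ with $\nu\Theta(x)=0$, or $\Theta(x)=0$ and $0\in\partial^\infty\Phi(x)+\partial\Theta(x)$.*

### 2.2 Approximate KKT points and the computational model

The next definition is the test applied to each term of an AKKT sequence in [1, Definition 2].

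**Definition 1.** *A point $x$ is an* $\varepsilon$-KKT point *of (P), with multipliers $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R^p_+$, if*

$$\operatorname{dist}\big(0,\nabla f(x)+\partial\Phi(x)+\nabla h(x)\lambda+\nabla g(x)\mu\big)\le\varepsilon, \tag{1}$$

$$V(x)\le\varepsilon,\qquad \mu_j=0\ \text{ whenever }\ g_j(x)\le-\varepsilon. \tag{2}$$

An algorithm knows $\Phi$ and may perform arbitrary computations. It learns the unknown smooth functions through *evaluations*, each of which returns their values and all their derivatives at one chosen point. Our lower bounds allow randomization and arbitrary query points. Our upper bounds are deterministic and use derivatives up to order $q$.

A pair of $C^\infty$ maps $F:\mathbb R^d\to\mathbb R$, $G:\mathbb R^d\to\mathbb R^r$ is *admissible* if

$$F(0)-\inf F\le1,\qquad \|D^jF\|\le1,\quad \|D^jG_i\|\le1\qquad(1\le j\le q+1,\ 1\le i\le r).$$

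**Example 1.** Take the problem of [1, Example 1]: minimize $x+x^{1/3}$ subject to $-x\le0$. For $\varepsilon<1$, condition (1) forces $x\ne0$ and $\mu\ge\frac13|x|^{-2/3}$. Then (2) gives $|x|\le\varepsilon$. Thus every $\varepsilon$-KKT point needs $\mu\ge\frac13\varepsilon^{-2/3}$.

## 3 Complexity under empty limiting subdifferential

### 3.1 Large multipliers force many evaluations

We perturb the constraints by less than $\varepsilon$, so that the multipliers remain large. Placing a standard hard function in so small a perturbation does not give the sharp bound. We use $B$ short chains of $T$ variables each, only one of which contributes at any point. The objective supplies the gradient during the passage from one chain to the next.

The link function $Q$ and property (iii) below are adapted from the zero-chains of Carmon, Duchi, Hinder and Sidford [5]. The radial compression and random embedding in Lemma 2 also follow their approach. The new ingredients are the alternation between objective and constraint, and the treatment of all large multipliers at once.

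**Lemma 1.** *There is $C$, depending only on $q$, such that for all integers $B,T\ge1$ there are $C^\infty$ functions $\bar F,\bar G:\mathbb R^{BT}\to\mathbb R$ with the following properties.*

*(i) $|\bar F|\le CB$, $\|D\bar F\|\le C\sqrt B$, and $\|D^j\bar F\|\le C$ for $2\le j\le q+1$. Also, $|\bar G|\le C$ and $\|D^j\bar G\|\le CT^q$ for $1\le j\le q+1$.*

*(ii) $\partial_i\bar F(v)=\partial_i\bar G(v)=0$ whenever $|v_i|\ge4$.*

*(iii) If $k\ge1$ and $|v_i|<1/(2T)$ for all $i\ge k$, then each of $\bar F,\bar G$ takes the same value at $v$ and at $(v_1,\dots,v_k,0,\dots,0)$.*

*(iv) If $|v_{BT}|<1$, then $\|\nabla\bar F(v)+s\nabla\bar G(v)\|\ge1$ for all $s\in[1,2]$. When $B=1$, this holds for all $s\ge1$.*

*Proof.* Fix $C^\infty$ functions on $\mathbb R$ as follows:

- $\psi$ is nondecreasing, $\psi=0$ on $(-\infty,\frac12]$, and $\psi=1$ on $[1,\infty)$;
- $\vartheta\ge0$ is nondecreasing, $\vartheta'=1$ on $[-1,1]$, and $\vartheta'=0$ outside $(-2,2)$;
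- $\sigma$ is nondecreasing, $\sigma=0$ on $[-\frac12,\frac12]$, $\sigma'(t)\ge1$ for $1\le|t|\le3$, and $\sigma'=0$ outside $(-4,4)$;
- $\beta=1$ on $[-1,1]$ and $\beta=0$ outside $(-2,2)$;
- $\zeta=1$ on $[-2,2]$ and $\zeta=0$ outside $(-3,3)$.

Let $Q(a,b):=\psi(a)\vartheta(b)-\psi(-a)\vartheta(-b)$. Both partial derivatives of $Q$ are nonnegative. We have $Q(a,b)=0$ for $|a|\le\frac12$, and $\partial_bQ(a,b)=1$ for $|a|\ge1\ge|b|$.

*One chain.* Put $s_i:=\max\{1/T,2^{i-T}\}$ for $1\le i\le T$. Then $s_T=1$, $s_i/2\le s_{i-1}\le s_i$, and $\sum_is_i\le3$. For $w\in\mathbb R^T$, define

$$\Gamma(w):=s_1Q\Big(1,\frac{w_1}{s_1}\Big)+\sum_{i=2}^Ts_iQ\Big(\frac{w_{i-1}}{s_{i-1}},\frac{w_i}{s_i}\Big).$$

Then $|\Gamma|\le C$ and $0\le\partial_i\Gamma\le C$, so $\|D\Gamma\|\le C\sqrt T$. For $2\le j\le q+1$ and $u\in\mathbb R^T$, with $u_0:=0$,

$$|D^j\Gamma(w)[u,\dots,u]|\le C\sum_is_i^{1-j}(|u_{i-1}|+|u_i|)^j\le CT^{j-1}\|u\|^j.$$

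Hence $\|D^j\Gamma\|\le CT^q$ for $1\le j\le q+1$. Moreover,

$$\text{if } |w_T|<1 \text{ and } i \text{ is the first index with } |w_i|<s_i,\text{ then } \partial_i\Gamma(w)\ge1. \tag{3}$$

*Joining the chains.* Write $v=(w^1,\dots,w^B)$ and $z_b:=w^b_T$. Define

$$S_b:=\sum_{a<b}\zeta(z_a)^2,\qquad P_b:=\beta(z_b)\big(1-\psi(S_b)\big),\qquad \bar G(v):=\sum_{b=1}^BP_b\,\Gamma(w^b).$$

We have $\|\nabla S_b\|^2\le CS_b$ pointwise and $\|D^jS_b\|\le C$ for $2\le j\le q+1$. Since $1-\psi$ vanishes on $[1,\infty)$, the chain rule gives $\|D^jP_b\|\le C$ for $0\le j\le q+1$.

If $|z_b|\ge2$, then $P_b$ vanishes at $v$ together with all its derivatives. If $|z_b|\le2$, the same holds for every $P_{b'}$ with $b'>b$. So at each point at most one summand contributes to $\bar G$ and its derivatives. This proves the bounds on $\bar G$ in (i), and also $|\partial\bar G/\partial z_b|\le C_0$ for an absolute constant $C_0$. Set

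$$\bar F(v):=(2C_0+1)\sum_{b=1}^B\sigma(z_b).$$

The rest of (i), and (ii), follow directly from the definitions.

For (iii), note that $\sigma$, $\beta$ and $\zeta$ are constant on $[-\frac12,\frac12]$. Truncation therefore changes neither $\bar F$ nor any $P_b$. Consider the $i$th term of $\Gamma(w^b)$, where $w^b_i$ has position greater than $k$ in $v$. If $i\ge2$, then $|w^b_{i-1}|<s_{i-1}/2$ at both points, and the term vanishes at both. If $i=1$, then $b\ge2$ and $|z_{b-1}|<\frac12$, so $P_b=0$. All other terms are unchanged.

For (iv), suppose first that $1\le|z_b|\le3$ for some $b$, which is impossible when $B=1$. Then the derivative of $\bar F+s\bar G$ in $z_b$ is at least $2C_0+1-2C_0=1$.

Otherwise, let $b$ be the first index with $|z_b|<1$. Then $|z_a|>3$ for all $a<b$, so $\bar G=\Gamma(w^b)$ near $v$. All partial derivatives of $\bar F$ are nonnegative, and (3) gives the claim for every $s\ge1$. □

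**Lemma 2.** *Let $r\ge1$. There are $c>0$ and $\varepsilon_0\in(0,\frac12)$, depending only on $q$ and $r$, such that for all $0<\varepsilon\le\varepsilon_0$ and $0\le\Lambda<\infty$ there is a dimension $d$ with the following property. For every randomized algorithm making fewer than*

$$c\,(1+\Lambda)^{1/q}\varepsilon^{-(q+1)/q} \tag{4}$$

*evaluations, there is an admissible pair $(F,G)$ with $G(0)=0$ and $|G_i|\le\varepsilon/4$ for which the output $y$ satisfies, with probability at least $3/4$,*

$$\|\nabla F(y)+\nabla G(y)\xi\|>\varepsilon\quad\text{for all }\xi\in\mathbb R^r\text{ with }\|\xi\|_\infty\ge\Lambda. \tag{5}$$

*Proof.* Assume first that $\Lambda\ge1$. Here $C$ depends only on $q$ and $r$. Let $\kappa\in(0,1)$ be a constant to be chosen, and put $\ell:=(\varepsilon/\kappa)^{1/q}$. We will take $\varepsilon_0\le\kappa$, so that $\ell\le1$.

*Step 1: covering all large multipliers.* For $e=0,1,\dots$, let

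$$B_0:=\lfloor\ell^{-(q+1)}\rfloor,\qquad B_e:=\lceil2^{-e/q}B_0\rceil,\qquad T_e:=\lceil(2^e\Lambda)^{1/q}\rceil,$$

and let $E$ be the first index with $B_E=1$. Then

$$E+1\le\sum_{e=0}^EB_e\le CB_0,\qquad T_e^q\le C2^e\Lambda,\qquad B_eT_e\ge N:=\lceil B_0\Lambda^{1/q}\rceil. \tag{6}$$

Let $\bar F_e,\bar G_e$ be given by Lemma 1 for $(B_e,T_e)$. For each $i\in\{1,\dots,r\}$, $\tau\in\{-1,1\}$ and $e\in\{0,\dots,E\}$, introduce a separate block of variables $u^{i\tau e}\in\mathbb R^{B_eT_e}$. Let $u\in\mathbb R^{n_0}$ collect all the blocks, and define

$$F^0(u):=2\varepsilon\ell\sum_{i,\tau,e}\bar F_e(u^{i\tau e}/\ell),\qquad G^0_i(u):=2\varepsilon\ell\sum_{\tau,e}\frac{\tau}{2^e\Lambda}\,\bar G_e(u^{i\tau e}/\ell).$$

The blocks are disjoint. By Lemma 1(i) and (6), the first derivatives of these functions are at most $C\varepsilon\sqrt{B_0}$. Those of order $2\le j\le q+1$ are at most $C\varepsilon\ell^{1-j}$, and $|F^0|\le C\varepsilon\ell B_0$. Each of these bounds is at most $C\varepsilon\ell^{-q}=C\kappa$. In addition, $|G_i^0|\le C\varepsilon\ell$.

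Call $u$ *unfinished* if the last coordinate of every block has absolute value less than $\ell$. We claim that

$$\|\nabla F^0(u)+\nabla G^0(u)\xi\|\ge2\varepsilon\quad\text{if $u$ is unfinished and }\|\xi\|_\infty\ge\Lambda. \tag{7}$$

Choose $i$ with $|\xi_i|\ge\Lambda$, let $\tau$ be the sign of $\xi_i$, and let $e\le E$ be the largest index with $s:=|\xi_i|/(2^e\Lambda)\ge1$. Either $s\le2$ or $B_e=1$. The block $(i,\tau,e)$ of the vector in (7) is $2\varepsilon(\nabla\bar F_e+s\nabla\bar G_e)(u^{i\tau e}/\ell)$, so Lemma 1(iv) proves the claim.

*Step 2: handling distant points.* Fix a concave $C^\infty$ function $\pi_0$ with $\pi_0(t)=t$ on $[0,2]$ that is constant on $[3,\infty)$. Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $[0,1]$ and $\chi'=1$ on $[2,\infty)$. Let $R:=8\sqrt{n_0}$, and set

$$\pi(y):=R\,\pi_0(\|y\|/R)\,\frac{y}{\|y\|},\qquad \pi(0):=0.$$

Thus $\|\pi(y)\|\le3R$. An injection $\iota:\{1,\dots,n_0\}\to\{1,\dots,d\}$ determines $Uy:=(y_{\iota(1)},\dots,y_{\iota(n_0)})$ and the pair

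$$F(y):=F^0(U\pi(y))+2\varepsilon R\,\chi(\|y\|/R),\qquad G(y):=G^0(U\pi(y))-G^0(0). \tag{8}$$

Outside the unit ball, the derivatives of the Euclidean norm of each positive order are bounded independently of $d$. Hence $\|D^j\pi\|\le C$, and $\|D^jF\|,\|D^jG_i\|\le C\kappa$, for $1\le j\le q+1$. Also, $F(0)-\inf F\le C\kappa$. Fix $\kappa$ so that the bounds $C\kappa$ are at most $\frac12$. Then fix $\varepsilon_0$ so that $|G_i|\le C\varepsilon\ell\le\varepsilon/4$.

We show that (5) holds whenever $U\pi(y)$ is unfinished. Let $\|\xi\|_\infty\ge\Lambda$ and

$$W:=U^T\big(\nabla F^0+\nabla G^0\xi\big)(U\pi(y)).$$

By (7), $\|W\|\ge2\varepsilon$. If $\|y\|\le R$, the vector in (5) equals $W$.

Now let $t:=\|y\|/R>1$, $\hat y:=y/\|y\|$ and $a:=\pi_0(t)/t$. By Lemma 1(ii), $W$ is supported on at most $n_0$ coordinates, at which $\pi(y)$ has absolute value at most $4$. Thus $|W^T\pi(y)|\le4\sqrt{n_0}\,\|W\|$. Since $\|\pi(y)\|\ge R$, we get $|W^T\hat y|\le\|W\|/2$. The vector in (5) is the orthogonal sum

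$$a\big(W-(W^T\hat y)\hat y\big)+\big(\pi_0'(t)\,W^T\hat y+2\varepsilon\chi'(t)\big)\hat y,$$

where $0\le\pi_0'(t)\le a$ by concavity. If $a\|W\|\ge2\varepsilon$, the first term has norm at least $\sqrt3\,\varepsilon$. Otherwise $a<1$, so $t>2$, and the coefficient of $\hat y$ is at least $2\varepsilon-a\|W\|/2>\varepsilon$.

*Step 3: hiding the coordinates.* Fix the random choices of an algorithm that makes $N-1$ evaluations, and choose $\iota$ uniformly at random. Let $U_k$ be $U$ followed by setting to zero the coordinates with position greater than $k$ within their block.

Consider the modified run in which the $k$th evaluation is answered using (8) with $U_k$ in place of $U$. Denote its queries by $y^1,\dots,y^{N-1}$ and its output by $y^N$. Then $y^k$ is determined by the values of $\iota$ at positions less than $k$ in the blocks. Conditionally on these values, each other value of $\iota$ is uniform on a set with at least $d-n_0$ elements.

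Put $\theta:=\ell/(2T_E)$. At most $9R^2/\theta^2$ coordinates of $\pi(y^k)$ have absolute value at least $\theta$. Consider the event that, for every $k\le N$, all coordinates of $U\pi(y^k)$ with position at least $k$ in their block have absolute value less than $\theta$. By the union bound, it fails with probability at most

$$\frac{9Nn_0R^2}{\theta^2(d-n_0)},$$

which is at most $\frac14$ for large $d$.

On this event, Lemma 1(iii) shows that the true and modified functions agree near $y^k$ at step $k$. By induction, the true and modified runs coincide. Every block has length at least $N$ by (6), so $U\pi(y^N)$ is unfinished and (5) holds. Averaging over the random choices of the algorithm yields one injection for which (5) has probability at least $\frac34$. Since

$$N\ge\tfrac12\kappa^{(q+1)/q}\Lambda^{1/q}\varepsilon^{-(q+1)/q},$$

the lemma follows for $\Lambda\ge1$.

For $\Lambda<1$, take the pairs built for $\Lambda=1$ and replace $(F,G)$ by the admissible pair $(F+G_1,0)$. One evaluation of the old pair determines one of the new pair. Now apply (5) with $\xi=(1,0,\dots,0)$. □

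**Theorem 1.** *Let $r:=m+p\ge1$ and $0<\varepsilon\le\varepsilon_0$. Suppose that all multipliers of all $2\varepsilon$-KKT points of (P) satisfy $\|(\lambda,\mu)\|_\infty\ge\Lambda$, where $0\le\Lambda<\infty$. Consider the problems*

$$\min_{x,y}\ f(x)+F(y)+\Phi(x)\qquad\text{s.t.}\quad h(x)+G^h(y)=0,\quad g(x)+G^g(y)\le0, \tag{9}$$

*where $G=(G^h,G^g)$, the pair $(F,G)$ is admissible, $G(0)=0$ and $|G_i|\le\varepsilon/4$. Every randomized algorithm that makes fewer evaluations than (4) fails, with probability at least $3/4$, to return an $\varepsilon$-KKT point of one of these problems. This holds even if it knows (P) completely.*

*Proof.* Let $(x,y)$ be an $\varepsilon$-KKT point of (9) with multipliers $\xi=(\lambda,\mu)$. The $x$-part of (1), together with (2) and $|G_i|\le\varepsilon/4$, shows that $x$ is a $2\varepsilon$-KKT point of (P) with the same multipliers. Hence $\|\xi\|_\infty\ge\Lambda$. The $y$-part of (1) gives $\|\nabla F(y)+\nabla G(y)\xi\|\le\varepsilon$. So no output satisfying (5) is an $\varepsilon$-KKT point, and Lemma 2 applies. □

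For the problem in Example 1 and $q=1$, the bound has order $\varepsilon^{-8/3}$. It applies in particular to [1, Algorithm 1], with any inner solver and any update rules.

### 3.2 An upper bound

We combine the exact penalty approach of [6] with the regularized Taylor models of [4]. For non-Lipschitz $\Phi$ the penalty need not be exact, but a Lipschitz estimate at scale $\varepsilon$ suffices. We assume the following.

**(A)** The functions $f$, $h_i$, $g_j$ are of class $C^{q+1}$, with derivatives of orders $1,\dots,q+1$ bounded by $L\ge1$. A feasible point $x^0$ with $(f+\Phi)(x^0)\le\inf_{\mathbb R^n}(f+\Phi)+L$ is given.

Let $\tilde f,\tilde h,\tilde g$ be the Taylor polynomials of degree $q$ at the current iterate $x^k$, and let $\tilde V:=\max_{i,j}\{0,\pm\tilde h_i,\tilde g_j\}$. Under (A),

$$|f(x)-\tilde f(x)|\le L\|x-x^k\|^{q+1},\qquad\|\nabla f(x)-\nabla\tilde f(x)\|\le L\|x-x^k\|^q. \tag{10}$$

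Both estimates also hold for each $h_i$ and $g_j$, and the first holds for $V$.

**Theorem 2.** *Assume (A), and suppose that the feasible set $\Omega$ satisfies $\operatorname{dist}(x,\Omega)\le LV(x)$ for all $x$. Let $0<\varepsilon\le1$ and $M\ge1$, and let $\Phi$ be finite and l.s.c. with*

$$|\Phi(x)-\Phi(x')|\le M(\|x-x'\|+\varepsilon)\quad\text{for all }x,x'. \tag{11}$$

*Then an $\varepsilon$-KKT point of (P) can be found with at most $CM^{1/q}\varepsilon^{-(q+1)/q}$ evaluations, where $C$ depends only on $q$ and $L$.*

*Proof.* Let $K\ge(3q+5)L$ be a constant to be fixed below. Put

$$\rho:=KM,\qquad \delta:=\Big(\frac{\varepsilon}{K\rho}\Big)^{1/q},\qquad \mathcal E:=f+\Phi+\rho V.$$

Let $x^{k+1}$ be a global minimizer of

$$m_k(x):=\tilde f(x)+\Phi(x)+\rho\tilde V(x)+3\rho L\|x-x^k\|^{q+1}.$$

By (10),

$$\mathcal E(x)+\rho L\|x-x^k\|^{q+1}\le m_k(x)\le\mathcal E(x)+5\rho L\|x-x^k\|^{q+1}. \tag{12}$$

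Thus the minimizer exists, and each step decreases $\mathcal E$ by at least $\rho L\|x^{k+1}-x^k\|^{q+1}$. The total decrease is at most $L$. So a step of length at most $\delta$ occurs within

$$1+\rho^{-1}\delta^{-(q+1)}=1+K^{(q+2)/q}M^{1/q}\varepsilon^{-(q+1)/q}$$

iterations. We return its endpoint $x^+:=x^{k+1}$.

Proposition 1(i)–(ii) gives $v\in\partial\Phi(x^+)$ and multipliers with $\mu\ge0$ and $\|(\lambda,\mu)\|_1\le\rho$ such that

$$\|\nabla\tilde f(x^+)+v+\nabla\tilde h(x^+)\lambda+\nabla\tilde g(x^+)\mu\|\le3(q+1)\rho L\delta^q.$$

Here $\mu_j>0$ only if $\tilde g_j(x^+)\ge0$. By (10), the residual with the true gradients is at most $(3q+5)\rho L\delta^q\le\varepsilon$. Also, $\mu_j>0$ implies $g_j(x^+)\ge-L\delta^{q+1}>-\varepsilon$.

It remains to bound $V^+:=V(x^+)$. From $\mathcal E(x^+)\le\mathcal E(x^0)$ we get $V^+\le L/\rho\le L/K$. Choose $\bar x\in\Omega$ with $\|\bar x-x^+\|\le LV^+$. The inequality $m_k(x^+)\le m_k(\bar x)$, together with (11) and (12), gives

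$$\rho V^+\le L^2V^++M(LV^++\varepsilon)+5\rho L(\delta+LV^+)^{q+1}.$$

Divide by $\rho$ and use $\delta^{q+1}\le\varepsilon/K$ and $(V^+)^q\le L/K$. We obtain $V^+\le C_1(V^++\varepsilon)/K$, with $C_1$ depending only on $q$ and $L$. Choosing $K\ge2C_1$ yields $V^+\le\varepsilon$. □

### 3.3 The complexity of a given nonsmooth term

Fix an l.s.c. function $\Phi:\mathbb R^m\to\mathbb R$ that is bounded on bounded sets, and let $Z:=[-1,1]^m$. Consider all problems

$$\min_{x\in\mathbb R^m,\ y\in\mathbb R^d}\ F(y)+\Phi(x)\qquad\text{s.t.}\quad H(y)-x=0, \tag{S}$$

where $(F,H)$ is admissible and $H$ takes values in $Z$. The singular values of the constraint Jacobian are at least $1$, so LICQ holds uniformly.

Let $N_\Phi(\varepsilon)$ be the least $N$ such that, for every $d$, some randomized algorithm using at most $N$ evaluations returns an $\varepsilon$-KKT point of each problem (S) with probability at least $\frac12$. Define

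$$\Lambda_\Phi(z,\delta):=\inf\{\|v\|_\infty\mid v\in\partial\Phi(x),\ \|x-z\|_\infty<\delta\},\qquad\Lambda_\Phi(\delta):=\sup_{z\in Z}\Lambda_\Phi(z,\delta),$$

$$\omega_\Phi(\delta):=\sup\{|\Phi(x)-\Phi(x')|\mid x,x'\in[-2,2]^m,\ \|x-x'\|\le\delta\}.$$

**Theorem 3.** *There are $c,\varepsilon_0>0$, depending only on $q$ and $m$, and $C$, depending only on $q$ and $\Phi$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(a) $N_\Phi(\varepsilon)\ge c\,\big(1+\Lambda_\Phi(2\varepsilon)\big)^{1/q}\varepsilon^{-(q+1)/q}$.*

*(b) $N_\Phi(\varepsilon)\le C\,\big(1+\omega_\Phi(\varepsilon)/\varepsilon\big)^{1/q}\varepsilon^{-(q+1)/q}$.*

*(c) If $\Phi(x)=\sum_i\phi_i(x_i)$, with each $\phi_i$ l.s.c. and of locally bounded variation, then*

$$N_\Phi(\varepsilon)\le C\,\big(1+\Lambda_\Phi(\varepsilon/5)\big)^{1/q}\varepsilon^{-(q+1)/q}.$$

*Proof.* (a) Fix $z\in Z$. The number $\Lambda:=(\Lambda_\Phi(z,2\varepsilon)-\varepsilon)_+$ is finite by Proposition 1(iv). Apply Lemma 2 with $r=m$, and put $H:=(1-\varepsilon/4)z+G$. Then $H$ takes values in $Z$, and $\|H(y)-z\|_\infty\le\varepsilon/2$.

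Any $\varepsilon$-KKT point $(x,y)$ of (S) therefore satisfies $\|x-z\|_\infty<2\varepsilon$. Its multiplier $\lambda$ lies within $\varepsilon$ of $\partial\Phi(x)$, so $\|\lambda\|_\infty\ge\Lambda$. Since also $\|\nabla F(y)+\nabla G(y)\lambda\|\le\varepsilon$, the point $y$ violates (5). Hence $N_\Phi(\varepsilon)$ is at least the number in (4). Finally, $1+\Lambda\ge\frac12(1+\Lambda_\Phi(z,2\varepsilon))$, and we take the supremum over $z$.

(b) Compose $\Phi$ with the projection onto $[-2,2]^m$. This leaves the $\varepsilon$-KKT points of (S) unchanged. The new function is l.s.c. and bounded. By subdividing segments, it satisfies (11) with $M=1+\omega_\Phi(\varepsilon)/\varepsilon$. The feasible point $(H(y),y)$ is within $\sqrt m\,V(x,y)$ of $(x,y)$. Thus Theorem 2 applies, starting from $(H(0),0)$.

(c) We replace each $\phi=\phi_i$ by a piecewise linear function whose subgradients are small subgradients of $\phi$ at nearby points. Its values need not approximate those of $\phi$.

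Divide $[-1,1]$ into $J:=\lceil4/\varepsilon\rceil$ consecutive intervals $I_1,\dots,I_J$ of equal length, which lies between $2\varepsilon/5$ and $\varepsilon/2$. Let

$$a_j:=\inf\{|v|\mid v\in\partial\phi(t),\ t\in\operatorname{int}I_j\}.$$

By Proposition 1(iii), $a_j\le\Lambda_\Phi(\varepsilon/5)$. Limiting subgradients are limits of regular ones, so we can choose $t_j\in\operatorname{int}I_j$ and $v_j\in\widehat\partial\phi(t_j)$ with $|v_j|\le a_j+1$. The function $\phi$ is differentiable almost everywhere, and $a_j\le|\phi'|$ almost everywhere on $I_j$. Therefore

$$\sum_j|v_j|\,|I_j|\le2+\int_{-1}^1|\phi'(t)|\,dt\le2+\operatorname{Var}_{[-1,1]}\phi. \tag{13}$$

Let $\eta$ be a continuous function with slope $v_j$ on $I_j$. Prolong its first and last pieces to $-1-\varepsilon/2$ and $1+\varepsilon/2$, and keep it constant beyond these points. Then $\eta$ is Lipschitz with constant $1+\Lambda_\Phi(\varepsilon/5)$. By (13), its oscillation is bounded independently of $\varepsilon$. We claim that

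$$|t|\le1+\tfrac\varepsilon4,\ \ v\in\partial\eta(t)\quad\Longrightarrow\quad v\in\partial\phi(t')\ \text{ for some } t' \text{ with } |t'-t|\le\tfrac{3\varepsilon}4. \tag{14}$$

If $v$ is the slope $v_j$ of a piece containing $t$, take $t'=t_j$. This covers concave kinks, where $\partial\eta(t)$ consists of the two adjacent slopes only.

In the remaining case, $t$ is the common endpoint of $I_j$ and $I_{j+1}$, and $v_j<v<v_{j+1}$. Let $t'$ minimize $u\mapsto\phi(u)-vu$ on $[t_j,t_{j+1}]$. If $t'$ is interior, then $v\in\widehat\partial\phi(t')$. If $t'=t_j$, minimality gives the subgradient inequality to the right of $t_j$. To the left,

$$\phi(u)-\phi(t_j)\ge v_j(u-t_j)+o(|u-t_j|)\ge v(u-t_j)+o(|u-t_j|).$$

So again $v\in\widehat\partial\phi(t')$. The case $t'=t_{j+1}$ is symmetric, and (14) follows.

Now apply Theorem 2 to (S) with $\Phi$ replaced by $\Psi(x):=\sum_i\eta_i(x_i)$, with tolerance $\varepsilon/4$ and $M=\sqrt m\,(1+\Lambda_\Phi(\varepsilon/5))$. The constant $L$ is independent of $\varepsilon$. Within the stated number of evaluations, we obtain an $\varepsilon/4$-KKT point $(x,y)$ with a corresponding multiplier and subgradient $v\in\partial\Psi(x)$.

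By (14) and Proposition 1(iii), $v\in\partial\Phi(x')$ for some $x'$ with $\|x'-x\|_\infty\le3\varepsilon/4$. Finding $x'$ requires no evaluation. The gradients of the smooth data in (S) do not depend on $x$, and $\|H(y)-x'\|_\infty\le\varepsilon$. Hence $(x',y)$ is an $\varepsilon$-KKT point of the original problem. □

**Corollary 1.** *Let $\Phi:\mathbb R^m\to\mathbb R$ be continuous.*

*(a) If $\partial\Phi(x^*)=\emptyset$ for some $x^*\in Z$, then $\varepsilon^{(q+1)/q}N_\Phi(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$.*

*(b) If $\Phi$ is as in Theorem 3(c), then $N_\Phi(\varepsilon)=O(\varepsilon^{-(q+1)/q})$ if and only if $\sup_{z\in Z}\operatorname{dist}(0,\partial\Phi(z))<\infty$.*

*(c) In all cases, $N_\Phi(\varepsilon)=o(\varepsilon^{-(q+2)/q})$.*

*Proof.* Since $\partial\Phi$ has closed graph, $\Lambda_\Phi(z,\delta)$ increases to $\inf\{\|v\|_\infty\mid v\in\partial\Phi(z)\}$ as $\delta\downarrow0$. This limit is $\infty$ when $\partial\Phi(z)=\emptyset$. Exchanging suprema shows that $\Lambda_\Phi(\delta)$ increases to the supremum of these limits over $Z$. Parts (a) and (b) now follow from Theorem 3(a) and (c). Part (c) follows from Theorem 3(b), because $\omega_\Phi(\varepsilon)\to0$. □

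**Example 2.** Let $\theta$ be positive, continuous and nonincreasing on $(0,\infty)$, and integrable near $0$. Suppose that $\theta(0+)=\infty$ and $\theta(t)\le C\theta(2t)$. The function $\Phi(x):=\int_0^x\theta(|t|)\,dt$ is differentiable away from $0$ and has $\partial\Phi(0)=\emptyset$. So, as a function of $x$, it has the singularity described by hypothesis (H1) of [1]. Here $\Lambda_\Phi(\delta)=\theta(\delta)$, and Theorem 3 gives

$$N_\Phi(\varepsilon)\asymp\theta(\varepsilon)^{1/q}\,\varepsilon^{-(q+1)/q}.$$

For $\theta(t)=\alpha t^{\alpha-1}$ with $0<\alpha<1$, this is $\varepsilon^{-(q+2-\alpha)/q}$. In particular, $x^{1/3}$ has complexity of order $\varepsilon^{-8/3}$ for $q=1$ and $\varepsilon^{-11/6}$ for $q=2$.

The order $\varepsilon^{-(q+2-\alpha)/q}$ also holds for the nonseparable function $\Phi(x):=x_1\|x\|^{\alpha-1}$, with $\Phi(0):=0$. It is $\alpha$-Hölder, has $\partial\Phi(0)=\emptyset$, and satisfies $\|\nabla\Phi(x)\|\ge\alpha\|x\|^{\alpha-1}$ elsewhere. Thus parts (a) and (b) of Theorem 3 match.

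**Example 3.** For $\Phi(x)=\sum_i|x_i|^\alpha$ with $0<\alpha<1$, we have $\Lambda_\Phi(\delta)=\alpha(2\delta)^{\alpha-1}$ for $\delta\le1$. Hence $N_\Phi(\varepsilon)\asymp\varepsilon^{-(q+2-\alpha)/q}$, although $\partial\Phi$ is nowhere empty. In contrast with the setting of [7], this regularizer changes the exponent once the constraints are nonlinear and must be evaluated.

Failure of Lipschitz continuity alone is not enough. The Cantor function has zero derivative on a dense set, so $\Lambda_\Phi\equiv0$ and its complexity is the smooth rate.

### 3.4 Comparison with the Fritz–John condition

The extra factor disappears when the residual is measured relative to the multipliers. This is the normalization that leads to the horizon condition in the proof of [1, Theorem 5]. The argument below is a routine adaptation of the moving balls method [2], included for comparison. See [3] for the distinction between scaled and unscaled conditions in smooth problems.

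**Proposition 2.** *Assume (A), and let $0<\varepsilon\le1$. With at most $C\varepsilon^{-(q+1)/q}$ evaluations, where $C$ depends only on $q$ and $L$, one can find $x$, $\lambda$ and $\mu\ge0$ that satisfy (2) and one of the conditions*

$$\operatorname{dist}\big(0,\nabla f(x)+\partial\Phi(x)+\nabla h(x)\lambda+\nabla g(x)\mu\big)\le\varepsilon\,(1+\|(\lambda,\mu)\|_1),$$

$$\operatorname{dist}\big(0,\partial^\infty\Phi(x)+\nabla h(x)\lambda+\nabla g(x)\mu\big)\le\varepsilon\quad\text{with}\quad\|(\lambda,\mu)\|_1=1.$$

*Proof.* Let $x^{k+1}$ minimize $\tilde f+\Phi+2L\|\cdot-x^k\|^{q+1}$ subject to

$$\Theta:=\tilde V+L\|\cdot-x^k\|^{q+1}-\varepsilon\le0.$$

By (10) and induction, $V(x^k)\le\varepsilon$, so $x^k$ is feasible for this coercive subproblem. Each step decreases $f+\Phi$ by at least $L\|x^{k+1}-x^k\|^{q+1}$. Put $\delta^q:=\varepsilon/((2q+3)L)$. A step of length at most $\delta$ occurs within $1+\delta^{-(q+1)}$ iterations. Let $x$ be its endpoint.

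At $x$, the gradient of the smooth part of the subproblem objective is within $\varepsilon$ of $\nabla f(x)$. If $\Theta(x)=0$, then $\tilde V(x)>0$. In that case, Proposition 1(ii) and (10) show that every element of $\partial\Theta(x)$ is within $\varepsilon$ of some $\nabla h(x)\lambda+\nabla g(x)\mu$ with $\mu\ge0$ and $\|(\lambda,\mu)\|_1=1$. Here $\mu_j>0$ only if $\tilde g_j(x)>0$, which implies $g_j(x)>-\varepsilon$. The two alternatives of Proposition 1(v) now give the two stated conditions. □

After the truncation of $\Phi$ used in Theorem 3(b), this proposition applies to every problem (S), with a constant independent of $d$.

## 4 Conclusions

The two optimality conditions studied in [1] have different worst-case costs. Approximate Fritz–John points of (S) can be found at the smooth rate. Approximate KKT points cannot, once a continuous $\Phi$ has an empty limiting subdifferential at some point of $Z$, even though LICQ holds uniformly. The loss is at least of the order of the $q$th root of the smallest subgradient norm within distance $2\varepsilon$ of that point. For separable l.s.c. terms of locally bounded variation, the supremum of this quantity over $Z$ determines the complexity, up to constant factors in the count and in the tolerance. We do not know such a formula for general nonseparable terms.
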